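# Worst-Case Sample Sizes for Sign Recovery by Sparse Composite Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the sample size $N$ that the $\ell_1$-penalized composite quantile regression needs to recover the signs of an $s$-sparse coefficient vector. We take the worst case over well-conditioned sub-Gaussian designs satisfying the irrepresentable condition, and over Lipschitz noise densities of bounded variation whose average at the target quantiles is bounded below. The $K$ quantile levels are equally spaced, and the dimension lies between $N$ and a power of $N$. When $K$ is below a small multiple of $s^{1/2}$, a sample size of order $s^2\log N$ is necessary and sufficient. When $K$ exceeds a large multiple of $s^{1/2}$, the necessary and sufficient order drops to $s^{7/4}$. The lower bounds hold with uncorrelated covariates, for arbitrarily strong signals, and for all tuning parameters at once. We also find the admissible range of the tuning parameter up to constants. Finally, for fixed $K$, we show that the near-oracle rate and sign recovery of the distributed algorithm of Chen et al. (2023), run with a consistent density estimate, cannot be extended to sparsity exponents above $1/2$.

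*Key words and phrases:* Composite quantile regression, distributed estimation, irrepresentable condition, lower bound, support recovery.

## 1. Introduction

Identifying the relevant covariates is one of the main uses of a sparse linear model. For the least squares (LS) lasso with Gaussian covariates, the irrepresentable condition and a sample size of order $s\log p$ suffice, where $p$ is the dimension and $s$ is the sparsity (Zhao and Yu, 2006; Wainwright, 2009). Under heavy-tailed noise, LS is often replaced by the composite quantile regression (CQR) of Zou and Yuan (2008), which combines $K$ quantile levels. The sample size that the penalized CQR needs for selection is much less well understood.

We observe $N$ independent copies $(\mathbf x_i,Y_i)$ from the model
$$Y=\mathbf x^{\rm T}\boldsymbol\beta^*+\varepsilon ,\tag{1.1}$$
where $\mathbf x=(X_1,\dots,X_p)^{\rm T}$ has mean zero and covariance matrix $\Sigma$. The noise $\varepsilon$ absorbs the intercept, is independent of $\mathbf x$, and has distribution function $F$ and density $f$. Let $\tau_k=k/(K+1)$, $\alpha_k^*=F^{-1}(\tau_k)$ and $\rho_\tau(u)=u\{\tau-I(u<0)\}$. The $\ell_1$-penalized CQR (Gu and Zou, 2020) minimizes
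$$\frac1{NK}\sum_{i=1}^N\sum_{k=1}^K\rho_{\tau_k}(Y_i-\alpha_k-\mathbf x_i^{\rm T}\boldsymbol\beta)+\lambda|\boldsymbol\beta|_1\tag{1.2}$$
over $\boldsymbol\alpha\in\mathbb R^K$ and $\boldsymbol\beta\in\mathbb R^p$.

Chen et al. (2023), building on Chen et al. (2020), proposed a distributed Newton-type algorithm for this problem. It starts from the solution of (1.2) on one node with $n$ observations. They proved a near-oracle rate and support recovery for sub-Gaussian designs, provided that $s$ and $K$ are $O(n^\varrho)$ with $\varrho<1/3$, and that the initial estimate has no false positives. Two questions follow. How far can the restriction on $s$ be relaxed? Does the number of levels, which is usually chosen for efficiency, affect the answer?

We answer both questions for the estimator (1.2). Under Conditions (A1)–(A3) of Section 3, the worst-case requirements for sign recovery are as follows, up to constant factors.

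| Number of levels | Admissible tuning parameters | Sample size |
|---|---|---|
| $K\le cs^{1/2}$ | $(\log N/N)^{1/2}\lesssim\lambda\lesssim s^{-1}$ | $s^2\log N$ |
| $K\ge Cs^{1/2}$ | $(\log N/N)^{1/2}+s/N\lesssim\lambda\lesssim s^{-3/4}$ | $s^{7/4}$ |

Theorem 1 proves sufficiency under a beta-min condition, and Theorem 2 gives matching examples with $\Sigma=I$. Thus the critical sparsity exponent of (1.2) is $1/2$ with few levels and $4/7$ with many, and no choice of $K$ restores the Gaussian order $s\log p$. These are limits of the estimator, not of all possible procedures. For the distributed iterates with fixed $K$, we prove the negative half: their guarantees do not extend beyond the exponent $1/2$ (Theorem 3).

Section 2 sets out the optimality conditions and the distributed update. Section 3 states the results and compares them with earlier work, Section 4 constructs the examples, and Section 5 concludes. The proofs are in the Supplementary Material.

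Throughout, $c$ and $C$ are positive constants that may change from line to line, and limits are taken as $N\to\infty$. We write $|\cdot|_q$ for the $\ell_q$-norm, $\|\cdot\|_\infty$ for the maximum absolute row sum of a matrix, $\mathbb P_N$ for the sample average, and $\|w\|_N=(\mathbb P_Nw^2)^{1/2}$. The support of $\boldsymbol\beta^*$ is $\mathcal S$, with $s=|\mathcal S|\ge1$ and $\boldsymbol\beta^{*\min}=\min_{j\in\mathcal S}|\beta_j^*|$. Finally,
$$\mathbf z=\mathbf x_{\mathcal S},\qquad\Gamma=\Sigma_{\mathcal S\times\mathcal S},\qquad\omega=(\log N/N)^{1/2},\qquad\eta=s^{1/2}\omega,\qquad\lambda_*=\omega+s/N.$$

## 2. Sparse CQR and Its Scores

### 2.1 The optimality conditions

For $\boldsymbol\beta$ supported on $\mathcal S$, put $\Delta=\boldsymbol\beta_{\mathcal S}-\boldsymbol\beta^*_{\mathcal S}$ and $t_i=\mathbf z_i^{\rm T}\Delta$. A *fit* is a triple $(\Delta,\boldsymbol\alpha,b)$ with
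$$I(\varepsilon_i<\alpha_k+t_i)\le b_{ik}\le I(\varepsilon_i\le\alpha_k+t_i).$$
It is *balanced* if $\mathbb P_Nb_k=\tau_k$ for every $k$. Its scores are $a_i=1/2-K^{-1}\sum_kb_{ik}$. The pair $(\boldsymbol\alpha,\boldsymbol\beta)$ minimizes (1.2) if and only if it extends to a balanced fit satisfying
$$\mathbb P_N(\mathbf za)=\lambda\boldsymbol\xi\ \text{ for some }\boldsymbol\xi\in\partial|\boldsymbol\beta_{\mathcal S}|_1,\qquad|\mathbb P_N(X_ja)|\le\lambda\ \text{ for all }j\notin\mathcal S.\tag{2.1}$$

At nonrandom parameter values, the conditional mean of $a_i$ given $\mathbf x_i$ is $-\mu(t_i)$, where
$$\mu(t)=\frac1K\sum_{k=1}^KF(\alpha_k+t)-\frac12 .$$
This function gives an informal explanation of the table. The penalty displaces the estimate by about $r\approx s^{1/2}\lambda$. An inactive covariate can be uncorrelated with $\mathbf z$ and still detect the nonlinear part of $\mu$, so that part must be $O(\lambda)$. In general it has size $r^2$, which gives $\lambda\lesssim1/s$.

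With many levels, $\mu''(0)$ approximates $\int f'f=0$. The nonlinear part then shrinks to $r/K+r^3$, which is $O(\lambda)$ when $K\gtrsim s^{1/2}$ and $\lambda\lesssim s^{-3/4}$. In the other direction, each observation influences its own fitted value. Under skewed noise this shifts the scores by $s/N$, which $\lambda$ must exceed. The last two constraints on $\lambda$ meet at $N\asymp s^{7/4}$.

### 2.2 Distributed estimation

Let $\widehat\Sigma_1$ be the average of $\mathbf x_i\mathbf x_i^{\rm T}$ over the $n$ observations at the first node. Let $a^{(g)}$ be the scores of the $g$th iterate, computed with $b_{ik}=I(Y_i\le\widehat\alpha_k^{(g)}+\mathbf x_i^{\rm T}\widehat{\boldsymbol\beta}^{(g)})$. The update (2.14) of Chen et al. (2023) takes $\widehat{\boldsymbol\beta}^{(g)}$ to be a minimizer of
$$\frac12(\boldsymbol\beta-\widehat{\boldsymbol\beta}^{(g-1)})^{\rm T}\widehat\Sigma_1(\boldsymbol\beta-\widehat{\boldsymbol\beta}^{(g-1)})-\widehat f_g^{\,-1}\boldsymbol\beta^{\rm T}\mathbb P_N(\mathbf xa^{(g-1)})+\lambda_g|\boldsymbol\beta|_1,\tag{2.2}$$
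where $\widehat f_g$ estimates $\bar f=K^{-1}\sum_kf(\alpha_k^*)$.

## 3. Theoretical Results

Fix a constant $M\ge2$. The model and $(p,s,K)$ may vary with $N$, subject to the following conditions.

**(A1)** The density $f$ is $M$-Lipschitz, its total variation is at most $M$, and $\bar f\ge1/M$.

**(A2)** For all unit vectors $\mathbf u$, $E\exp\{(\mathbf u^{\rm T}\mathbf x)^2/M^2\}\le2$. The smallest eigenvalue of $\Sigma$ is at least $1/M$, and $\|\Sigma_{\mathcal S^c\times\mathcal S}\Gamma^{-1}\|_\infty\le1-1/M$.

**(A3)** The dimension satisfies $N\le p\le N^M$.

Condition (A2) collects the design assumptions of Chen et al. (2023). Condition (A1) imposes no moments on the noise. It bounds the average $\bar f$ from below, whereas Chen et al. (2023) bound each $f(\alpha_k^*)$. This change is needed for a growing number of equally spaced levels, because the Lipschitz property forces $f(\alpha_1^*)^2\le2M/(K+1)$. In case (a) below, the variation bound is used only through $f\le M$. The requirement $p\ge N$ is used only in the lower bounds.

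We begin with the positive result.

**Theorem 1.** *Assume (A1)–(A3). There are constants $C_0,c_0>0$, depending only on $M$, with the following property. Let $\lambda\ge C_0\lambda_*$ be nonrandom, let $\boldsymbol\beta^{*\min}>C_0\|\Gamma^{-1}\|_\infty\lambda$, and suppose that either*

*(a) $\lambda\le c_0s^{-1}$, or*

*(b) $K\ge C_0s^{1/2}$ and $\lambda\le c_0s^{-3/4}$.*

*Then, with probability approaching one, every minimizer of (1.2) satisfies $\operatorname{sign}(\widehat{\boldsymbol\beta})=\operatorname{sign}(\boldsymbol\beta^*)$ and*
$$\operatorname{supp}(\widehat{\boldsymbol\beta})\subseteq\mathcal S,\qquad|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*|_2\le C_0s^{1/2}\lambda,\qquad|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*|_\infty\le C_0\|\Gamma^{-1}\|_\infty\lambda.\tag{3.1}$$
*In case (a), (3.1) holds without the beta-min condition.*

Applied at one node, case (a) shows that a suitably tuned initial estimate has no false positives once $n\ge Cs^2\log n$. The next theorem shows that the restrictions on $\lambda$ and $K$ are of the right order.

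**Theorem 2.** *Let $M$ exceed a sufficiently large absolute constant. There are constants $c_1,C_1>0$, depending only on $M$, with the following property. Assume (A3), $s\to\infty$ and $s=O(N^{4/7})$, and let $K$ be arbitrary. Put*
$$\lambda^*=\begin{cases}s^{-1},&K\le c_1s^{1/2},\\ s^{-3/4},&K>c_1s^{1/2}.\end{cases}$$
*For large $N$, there is a law of $(\mathbf x,\varepsilon)$ satisfying (A1) and (A2), with $\Sigma=I$, under which the following holds with probability approaching one. For every $\lambda\ge0$, and every $\boldsymbol\beta^*$ that is positive on $\mathcal S=\{1,\dots,s\}$ and zero elsewhere, if some minimizer of (1.2) has the correct signs, then*
$$\lambda_*/C_1\le\lambda\le C_1\lambda^*\qquad\text{and}\qquad\max_j\beta_j^*\ge\lambda/C_1.$$

For equal coefficients and $\Sigma=I$, the worst-case signal strength required is therefore of order $\lambda_*$. This exceeds the oracle order $\omega$ when $s\gg(N\log N)^{1/2}$. Asking when the two ranges of $\lambda$ are nonempty gives the sample sizes.

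**Corollary 1.** *For $M$ as in Theorem 2, there are $c,C>0$, depending only on $M$, such that the following statements hold under (A3).*

*(i) Suppose that $N\ge Cs^2\log N$, or that $K\ge Cs^{1/2}$ and $N\ge Cs^{7/4}$. Under (A1), (A2) and $\boldsymbol\beta^{*\min}\ge C\|\Gamma^{-1}\|_\infty\lambda_*$, the choice $\lambda=C_0\lambda_*$ recovers the signs with probability approaching one.*

*(ii) Suppose that $N\le cs^{7/4}$, or that $K\le cs^{1/2}$ and $N\le cs^2\log N$. There is a model satisfying (A1) and (A2), with $\Sigma=I$ and at most $s$ nonzero coefficients of arbitrary positive sizes, in which, with probability approaching one, no minimizer for any $\lambda\ge0$ has the correct signs.*

Because part (ii) covers all $\lambda$ at once, it applies to every data-driven tuning rule. The iteration (2.2) has more freedom, since it can change the tuning parameter at each round. For fixed $K$, this does not remove the obstruction.

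**Theorem 3.** *Fix $K$, a constant $A$, and a sequence $\epsilon_N\to0$. Assume (A3), $n\le N$, $s\le n^{3/5}$ and $s^2\log N/N\to\infty$. There is a model satisfying (A1) and (A2) for some fixed $M$, with $\Sigma=I$ and $\min_kf(\alpha_k^*)$ bounded away from zero, in which the following holds with probability approaching one. Whatever the initialization and tuning parameters, no three consecutive iterates of (2.2), linked by updates with $|\widehat f_g-\bar f|\le\epsilon_N$, all satisfy*
$$\operatorname{sign}(\widehat{\boldsymbol\beta}^{(g)})=\operatorname{sign}(\boldsymbol\beta^*),\qquad|\widehat{\boldsymbol\beta}^{(g)}-\boldsymbol\beta^*|_2+|\widehat{\boldsymbol\alpha}^{(g)}-\boldsymbol\alpha^*|_2\le A(s\log N/N)^{1/2}.$$

Taking $N\asymp n$ shows that the exponent $1/3$ of Chen et al. (2023) cannot be raised above $1/2$ while keeping both the near-oracle rate and sign recovery.

Several earlier results are related. For smooth losses, Lee et al. (2015) and Li et al. (2015) obtained sufficient conditions of the form $\lambda\lesssim1/s$ and $N\gtrsim s^2\log p$. Their arguments need a Lipschitz Hessian, which the check loss lacks. Fan et al. (2014) studied selection by weighted $\ell_1$-penalized quantile regression with fixed designs. For the check loss with sub-Gaussian designs, the closest results we know are those of Chen et al. (2020, 2023), with exponent $1/3$. The same exponent appears in the classical normal approximation for regression quantiles (Welsh, 1989), and He et al. (2023) reach $3/8$ by smoothing. Theorem 1(a) attains the smooth-loss condition without smoothing, and Theorem 1(b) goes beyond it. We know of no earlier matching lower bounds, or of a result in which $K$ changes the order of the sample size needed for selection.

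Our proofs use the primal–dual witness method of Wainwright (2009). To avoid the usual Bahadur remainder, we condition on the residual signs. This rests on the observation of Koenker and Bassett (1978) that moving a response without crossing the fitted hyperplane leaves the fit unchanged. That skewed errors and unequal leverages bias robust regression by order $s/N$ goes back to Huber (1973); see also Mammen (1989).

## 4. Least Favorable Examples

### 4.1 Design of the examples

Let $\mathbf v=s^{-1/2}(1,\dots,1)^{\rm T}$. Take independent variables $B\sim\text{Bernoulli}(1/2)$, $\mathbf W\sim\mathcal N(0,I_s-\mathbf v\mathbf v^{\rm T})$, and $V\in\mathbb Z$ with $\operatorname{pr}(V=l)\propto e^{-l^2}$. With $c_V=(2/EV^2)^{1/2}$, the active covariates are
$$\mathbf z=c_VBV\mathbf v+2^{1/2}(1-B)\mathbf W.\tag{4.1}$$
Fix an integer $H\ge1$. Consider the functions $\phi$ on $\mathbb Z$ that vanish outside $[-H,H]$ and satisfy $E\phi(V)=E\{V\phi(V)\}=0$. Let $\phi_1,\dots,\phi_{2H-1}$ be a basis of this space, orthonormal under the law of $V$. The inactive covariates are:

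(a) the group indicator $2B-1$, which separates low from high leverage;

(b) the variables $2^{1/2}B\phi_j(V)$, which detect the nonlinearity of $\mu$;

(c) $p-s-2H$ further independent standard normal variables.

Direct calculation gives $E\mathbf x=0$ and $\Sigma=I$. The sub-Gaussian constant of $\mathbf x$ depends only on $H$, and that of $\mathbf z$ is absolute.

### 4.2 The noise distributions

*Many levels.* The density $2yI(0<y<1)$ has $\int(F-1/2)f^2=2/15$. Convolving it with a sufficiently narrow smooth kernel gives a $C^\infty$ density $f_0$, supported in $[-1,2]$, with
$$\gamma_1:=\int(F_0-1/2)f_0^2\ne0.$$
We use $f=f_0$ when $K>c_1s^{1/2}$.

*Boundedly many levels.* For $K\le K_0$, with $K_0$ a constant, we use the same construction with a kernel so narrow that $f'=2$ in a neighborhood of $[\alpha_1^*,\alpha_K^*]$.

*Intermediate numbers of levels.* For $K_0<K\le c_1s^{1/2}$, we prevent the cancellation by placing half of the quantiles on short upward slopes. Put $\kappa=1/(K+1)$ and $K'=\lfloor K/2\rfloor$. Let $q_0$ be the trapezoidal density on $[-1,1]$ that equals $2/3$ on $[-1/2,1/2]$, and define
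$$q(y)=q_0(y)\left[1+\tfrac12\max\{-1,\min(1,y/\kappa)\}\right],\qquad q_-=\int_{-1}^0q .$$
Then $q$ is a density. We take $f=f_1+f_2$, where
$$f_1=\{1-\kappa(K'+q_-)\}f_0,\qquad f_2(y)=\kappa\sum_{j=1}^{K'}q(y-3j)+\kappa q_-q(y-3K'-3).\tag{4.2}$$
The mass of $f_1$ is at least $1/2$, and $f_1f_2=0$. Moreover, $f_2\le\kappa$ and $f_2'\ge-C\kappa$ almost everywhere. For $1\le j\le K'$,
$$F(3j)=\tau_{K-K'+j},\qquad f_2\ge\kappa/3\ \text{ on }[3j-\tfrac12,3j+\tfrac12],\qquad f_2'=1/3\ \text{ on }(3j-\kappa,3j+\kappa).\tag{4.3}$$
The Lipschitz constant and total variation of $f$ are bounded by absolute constants. Integration by parts gives $\bar f\ge\int f^2-C/K$, so (A1) holds when $K_0$ is large.

## 5. Conclusion

The number of quantile levels affects the selection properties of the CQR as well as its efficiency. Under (A1)–(A3), the worst-case sample size for sign recovery falls from $s^2\log N$ to $s^{7/4}$ as $K$ passes the order $s^{1/2}$, and further levels bring no gain in order. Our positive results concern the minimizers of (1.2). Whether a constant number of the updates (2.2) attains the same thresholds remains open.

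## Supplementary Material

Unless stated otherwise, constants depend only on $M$, and assertions about the sample hold with probability approaching one. We assume $s\le N^{3/5}$, which holds for large $N$ in all three theorems.

### S1. Preliminary bounds

Put $U_i=F(\varepsilon_i)$, $\gamma_0=\int f^2$, $\kappa=1/(K+1)$, and $a^\circ(u)=K^{-1}\#\{k:\tau_k<u\}-1/2$. Define
$$r=s^{1/2}\max(\lambda,\omega)\ge\eta,\qquad J=\lceil1/\omega\rceil,\qquad\delta=\{s+\min(K,J)\}^{1/2}\omega .$$
For a fit, let $G$ be the empirical distribution function of $\alpha_1,\dots,\alpha_K$, and put
$$\zeta=\max_k|F(\alpha_k)-\tau_k|,\qquad\sigma=\zeta+1/K,\qquad T(w)=\mathbb P_N[w\{a+\mu(t)\}].$$
Then $\sup|G-F|\le\sigma$ and $|\mu(0)|\le\zeta$.

Let $\mathcal W$ consist of $w_j=X_j-\Sigma_{\{j\}\times\mathcal S}\Gamma^{-1}\mathbf z$ for $j\notin\mathcal S$, and $w_j=(\Gamma^{-1}\mathbf z)_j$ for $j\in\mathcal S$. These variables are centered and uniformly sub-Gaussian. The product $E(w_j\mathbf z)^{\rm T}\Delta$ equals $0$ for $j\notin\mathcal S$ and $\Delta_j$ for $j\in\mathcal S$. Finally, let
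$$\mathbf m=\mathbb P_N\{\mathbf z(U-1/2)\},\qquad\mathbf h_w=\mathbb P_N\{wf(\varepsilon)\mathbf z\}-\gamma_0E(w\mathbf z),\qquad D_w=\mathbf h_w^{\rm T}\Gamma^{-1}\mathbf m.$$

We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1) in the following form. If a class of sets picks out at most $N^{Cd}$ subsets of any $2N$ points, where $d\ge1$, then all its members $\mathcal A$ satisfy
$$|\mathbb P_N(\mathcal A)-\operatorname{pr}(\mathcal A)|\le C[\{d\operatorname{pr}(\mathcal A)\}^{1/2}\omega+d\omega^2].\tag{S.1}$$

**Lemma 1.** *The following hold for all $w\in\mathcal W$ and all unit $\mathbf u\in\mathbb R^s$.*

*(i) The averages of $w$, $w(U-1/2)$ and $wa^\circ(U)$ are at most $C\omega$ in absolute value. Also $\mathbb P_N|w|^{10}\le C$, $\max_i|w_i|\le C(\log N)^{1/2}$ and $\max_i|\mathbf z_i|_2\le N$.*

*(ii) The Euclidean or operator norms of $\mathbb P_N\mathbf z$, $\mathbf m$, $\mathbf h_w$, $\mathbb P_N(w\mathbf z)-E(w\mathbf z)$ and $\mathbb P_N(\mathbf z\mathbf z^{\rm T})-\Gamma$ are at most $C\{(s+\log N)/N\}^{1/2}\le C\eta$.*

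*(iii) $\mathbb P_N|\mathbf u^{\rm T}\mathbf z|^{10/3}\le C$ and $\mathbb P_N|\mathbf u^{\rm T}\mathbf z|^4\le C(1+s^2/N)$.*

*Proof.* The bound on $\mathbb P_N|w|^{10}$ follows from Rosenthal's and Markov's inequalities with a large fixed moment. The rest of (i) and (ii) follows from sub-Gaussian tails, Bernstein's inequality, nets of the unit sphere, and union bounds.

For a fixed set $\mathcal I$ of $k$ observations, $\sup_{\mathbf u}\sum_{i\in\mathcal I}(\mathbf u^{\rm T}\mathbf z_i)^2\le C(s+k+y)$ with probability at least $1-2e^{-y}$ (Vershynin, 2018, Theorem 4.6.1). Take $y=2k\log(eN/k)$ and a union bound over all $\mathcal I$. The $k$th largest value of $(\mathbf u^{\rm T}\mathbf z_i)^2$ is then at most $C\{s/k+\log(eN/k)\}$. Summing powers gives $\sum_i|\mathbf u^{\rm T}\mathbf z_i|^\nu\le C(s^{\nu/2}+N)$ for $\nu=10/3$ and $\nu=4$. $\square$

Hence, by Hölder's inequality, for $w\in\mathcal W$ and $\nu=1,2,3$,
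$$\mathbb P_N(|w||t|^\nu)\le C|\Delta|_2^\nu,\quad\|wt\|_N\le C|\Delta|_2,\quad\|w|t|^{5/3}\|_N\le C(\log N)^{1/2}|\Delta|_2^{5/3},\quad|D_w|\le C\lambda_*.\tag{S.2}$$

Let $\mathcal W^+$ consist of $\mathcal W$, the constant $1$, and the variables $\mathbf u^{\rm T}\mathbf z$ for $\mathbf u$ in a $1/2$-net of the unit sphere with at most $5^s$ elements.

**Lemma 2.** *Let $1\le L\le N$. Let $\Psi(y,t,\mathbf u,\mathbf b)$ be a fixed function on $\mathbb R\times[-N,N]\times[0,1]^L\times\{0,1\}^L$, bounded by $N^2$ and $N^2$-Lipschitz in $(t,\mathbf u)$ for the maximum norm. For $|\Delta|_2\le1$ and $\boldsymbol\alpha\in\mathbb R^L$, put $u_{il}=F(\alpha_l+t_i)$ and*
$$\psi_i(y)=\Psi\big(y,\,t_i,\,(u_{il})_l,\,\{I(y\le\alpha_l+t_i)\}_l\big).$$
*Simultaneously for all these parameters, all $w\in\mathcal W^+$ and all $e_i\ge\sup|\psi_i|$,*
$$\Big|\mathbb P_N\Big[w\Big\{\psi(\varepsilon)-\int\psi\,dF\Big\}\Big]\Big|\le C(s+L)^{1/2}\omega\|we\|_N+N^{-1}.$$
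*The bound persists if, whenever $\varepsilon_i=\alpha_l+t_i$ for some $l$, the value $\psi_i(\varepsilon_i)$ is replaced by any number in $[-e_i,e_i]$.*

*Proof.* Condition on the covariates. Discretize $\Delta$ with mesh $N^{-12}$. For each resulting value, discretize $\alpha$ so that the monotone function $\sum_iF(\alpha+t_i)$ is approximated within $N^{-11}$. This gives a net of size $N^{C(s+L)}$ in which every parameter has a representative, marked by primes, with all $|t_i-t_i'|$ and $|u_{il}-u'_{il}|$ at most $N^{-10}$.

For a net point, let $\mathcal E_i=\{y:\min_l|F(y)-u'_{il}|\le N^{-10}\}$, a set of probability at most $2N^{-9}$. Outside $\mathcal E_i$ there is no tie, the indicators for the two parameters agree, and $|\psi_i-\psi_i'|\le N^{-8}$. Thus $\widetilde\psi_i=\psi_i'I_{\mathcal E_i^c}$ depends only on the net point, and satisfies $\sup|\widetilde\psi_i|\le e_i+N^{-8}$ and $\int|\psi_i-\widetilde\psi_i|\,dF\le3N^{-7}$.

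Hoeffding's inequality and a union bound give the assertion for $\widetilde\psi$. At a net point, the probability that $\varepsilon_i\in\mathcal E_i$ for at least $k$ indices is at most $(2N^{-8})^k$. Hence there are at most $C(s+L)$ such indices at every net point. By the Cauchy–Schwarz inequality, they contribute at most $C\{(s+L)/N\}^{1/2}\|we\|_N$. $\square$

**Lemma 3.** *For all fits with $|\Delta|_2\le1$, all $k$ and all $w\in\mathcal W^+$,*
$$|\mathbb P_N[w\{b_k-F(\alpha_k+t)\}]|\le C\eta,\tag{S.3}$$
$$|T(w)-\mathbb P_N\{w(U-1/2)\}|\le C\{\omega+\delta(\sigma+\|wt\|_N)\},\tag{S.4}$$
$$|T(w)-\mathbb P_N\{w(U-1/2)\}+\mathbb P_N[w\{f(\varepsilon)-\gamma_0\}t]|\le C\{\omega+\delta(\sigma+\|w|t|^{5/3}\|_N)\}.\tag{S.5}$$

*Proof.* The first bound is Lemma 2 with $L=1$. For the others, note that $a_i+1/2$ lies between the left and right limits of $G$ at $\varepsilon_i-t_i$, and that $\int G(y-t)\,dF(y)=1/2-\mu(t)$.

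If $K\le J$, apply Lemma 2 with $L=K$ to $G\{(y-t)-\}-F(y)$, and to this function plus $f(y)t$. The respective envelopes are $\sigma+M|t|$ and $\sigma+C\min(|t|,t^2)\le\sigma+C|t|^{5/3}$.

If $K>J$, first replace $G$ by the empirical distribution function of its quantiles $G^{-1}(l/J)$, $l=1,\dots,J$, and move each $a_i$ to the nearest value allowed by the new function. This changes $G$, $a_i$ and $\mu$ by at most $1/J\le\omega$. Now use $L=J$. $\square$

Let $Q(\Delta)$ be the unpenalized loss in (1.2), minimized over $\boldsymbol\alpha$. It is convex, and its subgradients are the vectors $-\mathbb P_N(\mathbf za)$ of the balanced fits at $\Delta$.

**Lemma 4.** *There is $c_2>0$ such that, for all $\lambda\ge0$ with $r\le c_2$, every balanced fit with $|\mathbb P_N(\mathbf za)|_\infty\le\lambda$ satisfies*
$$|\Delta|_2\le Cr\le1,\qquad\mu'(0)\ge\frac1{2M},\qquad\zeta+|\mathbb P_N(\mathbf za)+\mu'(0)\Gamma\Delta|_2\le C(\eta+r^2).$$
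*Moreover, $Q(\Delta)+\lambda\boldsymbol\xi^{\rm T}\Delta$ attains its minimum whenever $|\boldsymbol\xi|_\infty\le1$.*

*Proof.* Take any balanced fit with $|\Delta|_2\le1$. By (S.3), Lemma 1 and $|F(\alpha+t)-F(\alpha)-f(\alpha)t|\le Mt^2$,
$$\zeta+|\mathbb P_N(\mathbf za)+\mu'(0)\Gamma\Delta|_2\le C(\eta+|\Delta|_2^2).$$
Since $|(f^2)'|\le2Mf$, we have $|f(\alpha_k)-f(\alpha_k^*)|\le(2M\zeta)^{1/2}$. Thus, when $|\Delta|_2$ is below a small constant, $\mu'(0)\ge1/(2M)$ and
$$-\Delta^{\rm T}\mathbb P_N(\mathbf za)\ge c|\Delta|_2^2-C\eta|\Delta|_2 .$$
Choose $C'$ large and then $c_2$ small. On the sphere $|\Delta|_2=C'r$, every subgradient of $Q$ has radial component greater than $r$. By convexity, the same holds outside the sphere. Since $s^{1/2}\lambda\le r$, all the assertions follow. $\square$

### S2. Two expansions of the score

For $\lambda>0$, the minimizers of (1.2) restricted to $\boldsymbol\beta_{\mathcal S^c}=0$ form a compact convex set. For each $j\in\mathcal S$ and each sign, select the point of this set that maximizes $\pm\Delta_j$ and, subject to this, minimizes $|(\boldsymbol\alpha,\Delta)|_2$. We call these $2s$ points *extremal*.

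**Proposition 1.** *Let $\lambda>0$ be nonrandom, with $r\le c_2$. At every extremal point, with any balanced $b$ satisfying the first part of (2.1), and for all $w\in\mathcal W$,*
$$|\mathbb P_N(wa)+\mu'(0)E(w\mathbf z)^{\rm T}\Delta|\le C(\omega+r^2).$$

*Proof.* Lemmas 1 and 4 and (S.2) give $\mathbb P_N\{w\mu(t)\}=\mu'(0)E(w\mathbf z)^{\rm T}\Delta+O(\omega+r^2)$. Because $\delta^2\le r^2+2\omega$, it suffices to prove
$$|T(w)|\le C(\omega+\delta r+\delta^2).\tag{S.6}$$
If $K>J$, then $\sigma\le Cr$, and (S.4) gives (S.6). Assume from now on that $K\le J$.

*Step 1: a decomposition.* Fix any $(\Delta,\boldsymbol\alpha)$. The points $\alpha_k+t_i$ divide the line into cells. Given $y$, let $\underline u$ be the largest $u_{ik}$ with $\alpha_k+t_i<y$, or $0$ if there is none. Let $\overline u$ be the smallest of the remaining $u_{ik}$, or $1$ if there is none. Define
$$a_i(y)=\frac12-\frac1K\sum_kI(y\le\alpha_k+t_i),\qquad\chi_i(y)=\frac{\int_{\underline u}^{\overline u}[a^\circ\{F(y)\}-a^\circ(u)]\,du}{\max(\overline u-\underline u,\ \kappa/2)},$$
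and $\psi_i(y)=a_i(y)-a^\circ\{F(y)\}+\chi_i(y)$. Then $|\chi_i|\le1$, and $\chi_i$ integrates to zero against $dF$ on each cell. Hence $\int\psi_i\,dF=-\mu(t_i)$.

Call observation $i$ tied if $\varepsilon_i=\alpha_k+t_i$ for some $k$. Almost surely, no parameter value has more than $s+K$ tied observations, since otherwise a subvector of the noise would lie in one of finitely many proper subspaces. By Lemma 1(i), tied observations contribute $O(\delta^2)$ to the average of $w$ times any bounded variable. Therefore
$$T(w)=\mathbb P_N\{wa^\circ(U)\}+\mathbb P_N\Big[w\Big\{\psi(\varepsilon)-\int\psi\,dF\Big\}\Big]-\frac1N\sum_{i\text{ not tied}}w_i\chi_i(\varepsilon_i)+O(\delta^2).\tag{S.7}$$
The first term is $O(\omega)$.

*Step 2: the second term.* Put $d_i=\max_k|u_{ik}-\tau_k|\le\zeta+M|t_i|$. We claim that $|\psi_i|\le10d_i$.

If $d_i\le\kappa/4$, then $\overline u-\underline u\ge\kappa/2$, so $\psi_i(y)$ is the average of $a_i(y)-a^\circ(u)$ over $u\in[\underline u,\overline u]$. This difference vanishes except on a set of length at most $2d_i$, where it is at most $1/K$ in absolute value. Thus $|\psi_i|\le8d_i$.

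If $d_i>\kappa/4$, then $|a_i(y)-a^\circ(u)|\le(d_i/\kappa+1)/K\le10d_i$ throughout $[\underline u,\overline u]$, and $\psi_i(y)$ is a weighted average of these differences. This proves the claim.

With the indicators held fixed, $\chi_i$ is $CK^2$-Lipschitz in $(u_{ik})_k$. Hence Lemma 2 applies. With (S.2) and Lemma 4, it bounds the second term of (S.7) by $C\delta r+N^{-1}$.

*Step 3: the third term.* Fix one extremal selection rule, the covariates, an index set $\mathcal I$, and the values $\varepsilon_{\mathcal I}$. Let $\Omega$ be the set of $\varepsilon_{\mathcal I^c}$ for which the selected point has tied set $\mathcal I$. Each element of $\Omega$ lies in an open box, the product of its open cells at the selected point.

Moving $\varepsilon_{\mathcal I^c}$ within this box changes the objective, near the selected point, only by an additive constant. Each stage of the selection is a convex problem, so the selected point is unchanged. Thus these open boxes partition $\Omega$, and there are countably many of them.

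Conditionally on a box of positive probability, the $\varepsilon_i$, $i\notin\mathcal I$, are independent, each following $F$ restricted to its cell. The $\chi_i(\varepsilon_i)$ are then independent, centered and bounded by one. By Hoeffding's inequality, the third term of (S.7) exceeds $C\omega\|w\|_N$ in absolute value with conditional probability at most $N^{-M-2}$. Summing over boxes, integrating over $\varepsilon_{\mathcal I}$ and summing over $\mathcal I$ gives the same bound unconditionally. A union bound over $\mathcal W$ and the $2s$ rules proves (S.6). $\square$

**Proposition 2.** *Fix $A\ge1$ and a nonrandom $\boldsymbol\xi\in\{-1,1\}^s$, and assume $s\le AN^{4/7}$. Uniformly over $0\le\lambda\le As^{-3/4}$ with $r\le c_2$, over balanced fits with $\mathbb P_N(\mathbf za)=\lambda\boldsymbol\xi$, and over $w\in\mathcal W$,*
$$\Big|\mathbb P_N(wa)+\mu'(0)E(w\mathbf z)^{\rm T}\Delta+\frac{D_w}{\mu'(0)}\Big|\le C\Big(\omega+\frac rK+r^3\Big)+o(\lambda+\lambda_*).\tag{S.8}$$
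*The constant $C$ does not depend on $A$.*

*Proof.* Put $\Lambda=\lambda+\lambda_*$. Call a term *admissible* if it is bounded by an expression of the form on the right of (S.8). For large $N$,
$$r\le\min(As^{-1/4},s^{1/2}\Lambda),\qquad\eta\le\delta=O\{N^{-3/14}(\log N)^{1/2}\},\qquad\delta^2\le C\Lambda\log N.$$
Consequently, each of
$$\eta^{3/2}r,\qquad\delta^{5/2},\qquad\delta^2r(1+sN^{-1/2}),\qquad\delta(\log N)^{1/2}r^{5/3}\tag{S.9}$$
is $o(\Lambda)$. Indeed, up to logarithms, their ratios to $\Lambda$ are $O(N^{-1/28})$, $O(N^{-3/28})$, $O(N^{-1/14})$ and $O(N^{-1/42})$.

*Step 1: the intercepts.* By Lemma 4, $\Delta$ is within $C(\eta+r^2)$ of $\Delta_0=-\lambda\Gamma^{-1}\boldsymbol\xi/\mu'(0)$, which lies on a nonrandom line. Apply (S.1) with $d=1$ to the sets $\{\varepsilon\le\alpha+\mathbf z^{\rm T}\Delta_0\}$. Apply it with $d=s$ to the set differences between these and the open or closed half-spaces given by $(\alpha,\Delta)$. The differences have probability at most $C|\Delta-\Delta_0|_2$.

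For nonrandom parameters, $EF(\alpha+\mathbf z^{\rm T}\Delta)=F(\alpha)+O(|\Delta|_2^2)$. Since the fit is balanced, it follows that
$$\zeta\le C\{r^2+\omega+\eta(\eta+r^2)^{1/2}\}\le C(r^2+\omega+\eta^{3/2}).$$
Also $\delta/K\le\omega+r/K$. By (S.9), $\sigma(r+\delta)$ is admissible.

*Step 2: the slopes.* Apply (S.4) to $w=\mathbf u^{\rm T}\mathbf z$, for which Lemma 1(iii) gives $\|wt\|_N\le Cr(1+sN^{-1/2})$. Since $|\mathbb P_N\{\mathbf z\mu(t)\}-\mu'(0)\Gamma\Delta|_2\le Cr^2$, we obtain
$$\mu'(0)\Gamma\Delta=\mathbf m-\lambda\boldsymbol\xi+\mathbf R,\qquad|\mathbf R|_2\le C\{\omega+\delta\sigma+\delta r(1+sN^{-1/2})+r^2\}.$$
By Step 1 and (S.9), $|\mathbf h_w|_2|\mathbf R|_2\le C\eta|\mathbf R|_2$ is admissible. As $\boldsymbol\xi$ is nonrandom, Bernstein's inequality gives $|\mathbf h_w^{\rm T}\Gamma^{-1}\boldsymbol\xi|\le Cs^{1/2}\omega$ for all $w\in\mathcal W$. Hence $\mathbf h_w^{\rm T}\Delta-D_w/\mu'(0)$ is admissible.

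*Step 3: cancellation of the quadratic term.* We have $\mu'(t)=\int f(y+t)\,dG(y)$. By integration by parts and (A1), this is within $M\sigma$ of $\int f(y+t)f(y)\,dy$. Furthermore,
$$0\le\gamma_0-\int f(y+t)f(y)\,dy=\frac12\int\{f(y+t)-f(y)\}^2dy\le\frac{M^2t^2}2.$$
Thus $\mu'(0)=\gamma_0+O(\sigma)$ and $\mu(t)=\mu(0)+\gamma_0t+O(\sigma|t|+|t|^3)$.

Insert this and (S.5) into $\mathbb P_N(wa)=T(w)-\mathbb P_N\{w\mu(t)\}$. By (S.2), (S.9) and Step 1, up to admissible terms,
$$\mathbb P_N(wa)=-\mathbb P_N\{wf(\varepsilon)t\}=-\gamma_0E(w\mathbf z)^{\rm T}\Delta-\mathbf h_w^{\rm T}\Delta.$$
Replacing $\gamma_0$ by $\mu'(0)$ costs $O(\sigma r)$, and Step 2 completes the proof. $\square$

### S3. Proof of Theorem 1

Take $C_0$ large and $c_0$ small. In either case, $s\le N^{4/7}$ and $r=s^{1/2}\lambda\le c_2$.

In case (a), consider the extremal points. In case (b), consider all minimizers of the linearized problem $Q(\Delta)+\lambda\boldsymbol\xi^{\rm T}\boldsymbol\beta_{\mathcal S}$, with $\boldsymbol\xi=\operatorname{sign}(\boldsymbol\beta^*_{\mathcal S})$. These exist by Lemma 4. In both cases we have balanced fits with $\mathbb P_N(\mathbf za)=\lambda\boldsymbol\xi$ and $|\boldsymbol\xi|_\infty\le1$.

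In case (a), $r^2\le c_0\lambda$. In case (b), $r/K\le\lambda/C_0$ and $r^3\le c_0^2\lambda$. Propositions 1 and 2 and (S.2) therefore give
$$|\mathbb P_N(wa)+\mu'(0)E(w\mathbf z)^{\rm T}\Delta|\le\lambda/(2M),\qquad w\in\mathcal W.$$
For $j\notin\mathcal S$, this and (A2) yield
$$|\mathbb P_N(X_ja)|\le(1-1/M)\lambda+\lambda/(2M)<\lambda.\tag{S.10}$$
For $j\in\mathcal S$, we have $\mathbb P_N(w_ja)=\lambda(\Gamma^{-1}\boldsymbol\xi)_j$. Since $\|\Gamma^{-1}\|_\infty\ge c$, it follows that $|\Delta_j|\le C\|\Gamma^{-1}\|_\infty\lambda$. In case (b), the beta-min condition now shows that $\boldsymbol\beta_{\mathcal S}$ has signs $\boldsymbol\xi$.

Thus (2.1) holds in both cases. The strict inequality (S.10) implies that every minimizer of (1.2) vanishes outside $\mathcal S$. In case (a), the coordinate bounds pass from the extremal points to all minimizers. In case (b), the linearized objective lies below the restricted objective and has the same minimum, so every minimizer of (1.2) also minimizes it. Lemma 4 gives the $\ell_2$-bound, and the beta-min condition gives the signs. $\square$

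### S4. Proofs of Theorem 2 and Corollary 1

Use the design of Section 4.1. Put $\theta=c_V\mathbf v^{\rm T}\Delta$, so that $t_i=\theta V_i$ when $B_i=1$. Let $\mathcal G$ index $\lfloor N/2\rfloor$ of the Gaussian inactive covariates.

**Lemma 5.** *(i) There is an absolute constant $c_3>0$ such that, for each fixed $A$ and every fit with $|\Delta|_2+\zeta\le A\eta$, the vector $\{\mathbb P_N(X_ja)\}_{j\in\mathcal G}$ is at Euclidean distance at least $N^{-1/20}$ from the cube $[-c_3\omega,c_3\omega]^{\mathcal G}$.*

*(ii) For each fixed $\phi$ of at most linear growth, uniformly over all fits,*
$$\mathbb P_N\{B\phi(V)a\}=-\tfrac12E_V\{\phi(V)\mu(\theta V)\}+O_p(N^{-1/2}),$$
*where $E_V$ integrates over $V$ only.*

*Proof.* Since $E\{a^\circ(U)^2\}\ge1/12$, we have $\|a^\circ(U)\|_N^2\ge1/13$. Given the noise, the variables $\mathbb P_N\{X_ja^\circ(U)\}$, $j\in\mathcal G$, are independent centered normals with variance at least $1/(13N)$. For small $c_3$, at least $N^{9/10}$ of them exceed $2c_3\omega$ in absolute value. Their vector is therefore at distance at least $c_3(\log N)^{1/2}N^{-1/20}$ from the cube.

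By (S.1), applied to symmetric differences of half-spaces,
$$\|a-a^\circ(U)\|_N^2\le\max_k\mathbb P_N|b_k-I(\varepsilon\le\alpha_k^*)|=O(\eta).$$
The Gaussian data matrix has operator norm at most $3N^{1/2}$. Replacing $a^\circ(U)$ by $a$ thus moves the vector by $O(\eta^{1/2})=o(N^{-1/20})$. This proves (i).

For each integer $l$, the Dvoretzky–Kiefer–Wolfowitz inequality, applied conditionally on the $(B_i,V_i)$, gives
$$E\sup_y\big|\mathbb P_N\{BI(V=l,\ \varepsilon\le y)\}-\tfrac12\operatorname{pr}(V=l)F(y)\big|\le C\{\operatorname{pr}(V=l)/N\}^{1/2}.$$
The same holds with $\varepsilon<y$. Summing over $l$ with weights $1+|l|$ proves (ii). $\square$

*Proof of Theorem 2.* Suppose that a minimizer has the correct signs. Then (2.1) holds with $\boldsymbol\xi=(1,\dots,1)^{\rm T}$. None of the events used below depends on $\lambda$ or $\boldsymbol\beta^*$. Lemma 4 involves only $(\mathbf z,\varepsilon)$, so its constants do not depend on $H$. We write $C_H$ for constants that do.

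*Step 1: a lower bound on $\lambda$.* If $\lambda\le c_3\omega$, then Lemma 4 gives $|\Delta|_2+\zeta\le C\eta$, and Lemma 5(i) contradicts (2.1). Hence $\lambda>c_3\omega$. It follows that $r\asymp s^{1/2}\lambda$, and that the errors in Lemma 5(ii) are $o(\lambda)$.

*Step 2: $\mu$ is nearly affine.* By (2.1) and Lemma 5(ii),
$$s^{1/2}\lambda=-\tfrac12c_VE_V\{V\mu(\theta V)\}+o(\lambda),\qquad|E_V\{\phi_j(V)\mu(\theta V)\}|\le2\lambda.\tag{S.11}$$
The $\phi_j$ span the orthogonal complement of the affine functions on $\{-H,\dots,H\}$. Hence there are numbers $\ell_0$ and $\ell_1$ with
$$|\mu(\theta l)-\ell_0-\ell_1l|\le C_H\lambda,\qquad|l|\le H.\tag{S.12}$$
Since $|\mu|\le1/2$, we have $|\ell_1|\le1/(2H)+C_H\lambda$. The variable $V$ is symmetric and $E\{|V|I(|V|>H)\}\le C/H$, so (S.11) gives $s^{1/2}\lambda\le C/H+C_H\lambda$. As $s\to\infty$, this implies $r\le C/H$.

Choose $H$ large, so that $r$ is small. Lemma 4 then gives $|\Delta|_2\le Cr$ and $\zeta\le C(\eta+r^2)$. Because $\mu$ is nondecreasing and Lipschitz, (S.11) also gives
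$$cr\le-\theta\le Cr.\tag{S.13}$$
The average of the $\Delta_j$ is thus at most $-c\lambda$. Since every $\beta_j^*+\Delta_j$ is positive, $\max_j\beta_j^*\ge c\lambda$.

*Step 3: the case $K\le K_0$.* For $H$ large, all points within $|\theta|$ of an $\alpha_k$ lie where $f'=2$. By (S.12),
$$2\theta^2=\mu(\theta)-2\mu(0)+\mu(-\theta)\le C_H\lambda.$$
With (S.13), this gives $\lambda\le C_H/s$.

*Step 4: the case $K_0<K\le c_1s^{1/2}$.* We choose a large integer $d$, then $H\ge d$, then $K_0$, and finally a small $c_1$. Let $F_1,F_2$ be the primitives of $f_1,f_2$ in (4.2), and write $\mu=\mu_1+\mu_2-1/2$, where $\mu_j(t)=\int F_j(y+t)\,dG(y)$.

The function $f_1$ is smooth, $f_1f_2=0$, and $\sup|G-F|\le\sigma$. Integration by parts gives
$$\mu_1''(0)=O(\sigma),\qquad\mu_1'''(t)=-\int(f_1')^2+O(\sigma+|t|),\qquad|\mu_1''''|\le C.\tag{S.14}$$
Also $0\le\mu_2'\le\kappa$. Taking a third difference with step $\theta$ in (S.12), we obtain $cr^3\le C_H\lambda+C\kappa r$. Since $\lambda\le rs^{-1/2}\le2c_1\kappa r$, a small $c_1$ ensures that $r^2\le C\kappa$.

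Put $h=d|\theta|$. Then $h\le C_d\kappa^{1/2}\le1$ and $\sigma\le C(\eta+\kappa)$. By (S.14),
$$|\mu_1(h)-2\mu_1(0)+\mu_1(-h)|\le C_dh^2(\eta+\kappa).\tag{S.15}$$

Call $j\le K'$ *misplaced* if $|\alpha_k-3j|>h/4$, where $k=K-K'+j$. Suppose that $\alpha_k>3j+h/4$. Since the fit is balanced, $\mathbb P_NI(\varepsilon-t\le3j+h/4)\le\tau_k$. On the other hand, (4.3) gives, uniformly in $j$ and $h$,
$$\mathbb P_NI(\varepsilon\le3j+h/4)\ge\tau_k+\kappa h/12-O_p(N^{-1/2}).$$
Here $\kappa h\ge c\omega$, so the last term is negligible. The case $\alpha_k<3j-h/4$ is symmetric. Thus each misplaced $j$ satisfies
$$\mathbb P_NI(|\varepsilon-3j-u|\le|t|)\ge\kappa h/16\qquad\text{for }u=h/4\text{ or }u=-h/4.$$

For either value of $u$,
$$\sum_{j\le K'}I(|\varepsilon-3j-u|\le|t|)\le I\Big(\min_{j\le K'}|\varepsilon-3j-u|\le|t|\Big)+t^2.$$
The event on the right has probability at most $C|\Delta|_2$, because $\sup_y\sum_jf(y+3j)\le C$. On $2N$ points, it is determined by the signs of $4NK'$ affine functions of $(\Delta,u)$, which have at most $N^{Cs}$ sign patterns. By (S.1) and Lemma 1, the sample average of the right side is at most $Cr$. The number of misplaced $j$ is therefore at most $Cr/(\kappa h)\le CK/d$. We choose $d$ to make this at most $K'/2$.

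The second difference of $F_2$ at $\alpha_k$ with step $h$ equals $\int(h-|y-\alpha_k|)_+f_2'(y)\,dy$. It is always at least $-C\kappa h^2$. If $k$ corresponds to a $j$ that is not misplaced, (4.3) shows that it is at least $ch\min(h,\kappa)-C\kappa h^2$. Averaging over $k$ and using (S.15),
$$\mu(h)-2\mu(0)+\mu(-h)\ge ch\min(h,\kappa)-C_dh^2(\eta+\kappa).$$
The ratio of the second term to the first is at most $C_d(\eta\kappa^{-1/2}+\kappa^{1/2})$. This is below $1/2$ for large $K_0$ and $N$, since $\eta\kappa^{-1/2}\le C\eta s^{1/4}\to0$.

Now (S.12) and (S.13) give $r\min(r,\kappa)\le C_H\lambda$, and hence
$$\min(s\lambda,\ s^{1/2}\kappa)\le C_H.$$
Since $s^{1/2}\kappa\ge1/(2c_1)$, a small $c_1$ forces $\lambda\le C_H/s$.

In Steps 3 and 4, the bounds $c_3\omega<\lambda\le C_H/s$ imply $s/N=o(\omega)$, and so $\lambda\ge c\lambda_*$. This proves the theorem for $K\le c_1s^{1/2}$.

*Step 5: the case $K>c_1s^{1/2}$.* Here $f=f_0$, and (S.14) holds with $\mu$ and $f_0$ in place of $\mu_1$ and $f_1$. A third difference in (S.12) gives $r^3\le C_H\lambda$, so $\lambda\le C_Hs^{-3/4}$.

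Apply Proposition 2 to the inactive covariate $w=2B-1$. We have $E(w\mathbf z)=0$, $|\mathbb P_N(wa)|\le\lambda$ and $r/K\le C\lambda/c_1$. With $H$ and $c_1$ now fixed, it follows that
$$|D_w|\le C\lambda+o(s/N).\tag{S.16}$$
On the other hand,
$$D_w=\frac1{N^2}\sum_{i,i'}w_if(\varepsilon_i)(U_{i'}-1/2)\,\mathbf z_i^{\rm T}\mathbf z_{i'}.$$
The terms with $i\ne i'$ form a degenerate $U$-statistic with variance $O(s/N^2)$, because $E(\mathbf z_1^{\rm T}\mathbf z_2)^2=s$. By (4.1), $E(w|\mathbf z|_2^2)=2-s$. The diagonal terms therefore sum to $\gamma_1(2-s)/N+O_p(sN^{-3/2})$.

Hence $|D_w|=\{|\gamma_1|+o_p(1)\}s/N$, and (S.16) gives $\lambda\ge cs/N$. Together with Step 1, this completes the proof. $\square$

*Proof of Corollary 1.* In part (i), $\lambda=C_0\lambda_*$ satisfies (a) or (b) of Theorem 1; note that $s\le N^{4/7}$ implies $s^{3/4}\omega\to0$.

For part (ii), apply Theorem 2 with sparsity $s'=\min\{s,\lceil(2C_1^2N)^{4/7}\rceil\}$. If $(s')^{7/4}\ge2C_1^2N$, the interval for $\lambda$ is empty for every $K$. Otherwise $s'=s$ and, for small $c$, the second hypothesis of (ii) must hold. Then $K\le c_1s^{1/2}$ and $s\omega\ge c^{-1/2}>C_1^2$, so the interval is again empty. $\square$

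### S5. Proof of Theorem 3

Use the design of Section 4.1 with $H=1$, the density for boundedly many levels, and positive active coefficients. Suppose that three such iterates exist, and label them $0,1,2$. Write $\mathbb P_n$ for the average over the first node, and put $\mathbf d_g=\Delta^{(g)}-\Delta^{(g-1)}$, so that $|\mathbf d_g|_2\le2A\eta$. For $g=1,2$, the optimality conditions of (2.2) are
$$\widehat f_g^{\,-1}\mathbb P_N(X_ja^{(g-1)})-\mathbb P_n(X_j\mathbf z)^{\rm T}\mathbf d_g=\lambda_g\xi_j^{(g)},\tag{S.17}$$
with $\xi_j^{(g)}=1$ on $\mathcal S$ and $|\xi_j^{(g)}|\le1$ elsewhere.

Given the $\mathbf z_i$, the matrix with rows $\mathbb P_n(X_j\mathbf z)^{\rm T}$, $j\in\mathcal G$, has independent Gaussian rows with covariance at most $CI/n$. Its operator norm is thus at most $C(N/n)^{1/2}$. Its product with $\mathbf d_1$ has norm $O\{(s\log N/n)^{1/2}\}$, which is $o(N^{-1/20})$ because $n\ge s^{5/3}$ and $s\ge1/\omega$. Lemma 5(i) and (S.17) now give $\lambda_1\ge c\omega$.

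Next, project (S.17) onto $\mathbf v$. By (4.1), $\mathbb P_n\{(\mathbf v^{\rm T}\mathbf z)\mathbf z\}=\{1+o_p(1)\}\mathbf v$. By Lemma 5(ii), $\mathbb P_N(\mathbf v^{\rm T}\mathbf z\,a^{(g-1)})=-\bar f\,\mathbf v^{\rm T}\Delta^{(g-1)}+o_p(\eta)$. Since $\widehat f_g\to\bar f$,
$$\mathbf v^{\rm T}\Delta^{(g)}=-s^{1/2}\lambda_g+o_p(\eta),\qquad g=1,2.$$
It follows that $|\theta^{(1)}|\ge c\eta$ and $\lambda_2=O(\omega)$.

Finally, take $X_j=2^{1/2}B\phi_1(V)$ and $g=2$ in (S.17). The vector $\mathbb P_n(X_j\mathbf z)$ is $O_p(n^{-1/2})$ times $\mathbf v$, and $n^{-1/2}\eta=o(\omega)$. By Lemma 5(ii), $E_V\{\phi_1(V)\mu(\theta^{(1)}V)\}=O(\omega)$, where $\mu$ is formed from $\widehat{\boldsymbol\alpha}^{(1)}$. The left side is a fixed nonzero multiple of
$$\mu(\theta^{(1)})-2\mu(0)+\mu(-\theta^{(1)})=2(\theta^{(1)})^2\ge cs\omega^2.$$
Hence $s\omega=O(1)$, which contradicts $s^2\log N/N\to\infty$. $\square$
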